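\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\KL}{D_{\rm KL}}
\newcommand{\JC}{\mathrm{JCorr}}
\newcommand{\GC}{\mathrm{GCorr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Q}{\mathcal Q}
\newcommand{\X}{\mathcal X}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On the Gap between Sequential and Parallel\\ Coordinate Ascent Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate ascent variational inference (CAVI) computes a mean-field approximation by updating its $d$ factors in parallel, at random, or sequentially in a fixed order. Bhattacharya, Pati and Yang showed that for two blocks a single generalized correlation controls all three schemes, and asked how the schemes compare with more blocks. We determine how much of the two-block picture survives. Suppose that parallel CAVI contracts the symmetrized Kullback--Leibler divergence to the optimum by a factor $\kappa<1$. Then randomized CAVI also contracts, but the sequential scheme inherits a uniform exponential rate if and only if $\kappa<2/d$, and we find this rate exactly. For every $d\ge3$ and $\kappa>2/d$, we construct log-concave targets on which sequential CAVI needs exponentially more iterations than the other two schemes. We also find, up to constants, how weak the correlation must be to exclude such a slowdown. When correlation is measured jointly over the blocks, a constant bound suffices for parallel and randomized updates. The threshold for sequential updates is of order $1/\log d$ for pairwise interactions, $(\log d)^{-(r-1)}$ for $r$-wise interactions, and $d^{-1/2}$ in general.
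\end{abstract}

\section{Introduction}

Mean-field variational inference replaces an intractable posterior by the closest product distribution in Kullback--Leibler (KL) divergence, and is usually implemented by coordinate ascent variational inference (CAVI); see \cite{blei} for a review. The $d$ factors can be updated all at once, one at a time at random, or one at a time in a fixed cyclic order. Bhattacharya, Pati and Yang \cite{BPY} introduced a generalized correlation $\GC$ between two blocks and proved that, with $\kappa=\GC^2/4<1$, these schemes contract the symmetrized KL divergence to the optimum at the rates $\kappa$, $(1+\kappa)/2$ and $\kappa^2$. They extended the parallel result to $d$ blocks under a correlation bound of order $d^{-1/2}$, and closed by asking for a comparison of the three schemes when $d>2$.

The available evidence suggests that the sequential scheme is the safe choice. It decreases the objective at every step, and it converges for Gaussian targets on which the parallel scheme diverges. Pati \cite{Pati} found a similar advantage in sparse regression. Caprio, Corenflos and Power \cite{CCP} proved Wasserstein contraction of all three schemes under one condition on a nonnegative matrix of blockwise interaction constants, with a better rate for sequential than for parallel updates. For smooth, strongly log-concave targets, both sequential \cite{AL} and randomized \cite{LZ} CAVI converge at rates governed by the condition number. A fixed order is known to be slower than a random one for some quadratic objectives \cite{SY} and some Gibbs samplers, but there the loss in rate, or in spectral gap \cite{GM}, is at most polynomial in $d$.

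In this article, we show that for CAVI the loss is unbounded, already for log-concave targets with three scalar blocks, and we locate the point at which it appears. Our first pair of results starts from the contraction inequality that \cite{BPY} proves for parallel updates. We compute the exact worst-case sequential rate that this inequality implies (Theorem~\ref{thm:rate}). The rate degenerates at $\kappa=2/d$, and beyond this value there are log-concave targets on which parallel and randomized CAVI need $O(\log n)$ iterations while sequential CAVI needs at least order $\sqrt{n/\log n}$ (Theorem~\ref{thm:lc}). Here $n$ plays the role of the sample size. Our second pair of results starts from a bound on a generalized correlation (Theorems~\ref{thm:pos} and~\ref{thm:neg}). The critical size of that bound turns out to depend on the order of the interactions, and each additional order costs exactly one factor of $\log d$.

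Two ingredients have classical antecedents. Powell \cite{Powell} made cyclic coordinate descent circle the edges of a cube for a nonconvex function, and Bolte and Pauwels \cite{BP} obtained nonconvergent iterates for a smooth convex function. Our log-concave example follows Powell's path. What is new is that the slow trajectory coexists with global contraction of the parallel map, at the smallest constant possible. Secondly, a factor $\log d$ from triangular truncation \cite{KP} is familiar in the analysis of the Gauss--Seidel method \cite{Oswald}. We need a polynomial version of it, which was suggested by the powers of logarithms that arise in quantum ordered search \cite{FGGS}.

Section~\ref{sec:back} fixes notation and Section~\ref{sec:main} states the results. The examples are described in Section~\ref{sec:ex}, and the main proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:disc} discusses what remains open. Three auxiliary lemmas are proved in the appendix.

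\section{Preliminary Background}\label{sec:back}

\subsection{Notation}
We identify distributions with their densities. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$ and other fixed parameters, but never on $n$, which is always taken sufficiently large. We use the standard inequalities
\begin{gather}
\E_pZ\le \KL(p\|\nu)+\log \E_\nu e^Z, \label{eq:DV}\\
\KL(p\|\nu)\ge p(A)\log\{1/\nu(A)\}-\log2, \label{eq:event}\\
\|p-\nu\|_1^2\le2\KL(p\|\nu),\qquad h^2(p,\nu):=\int(\sqrt p-\sqrt\nu)^2\le\min\{2,\KL(p\|\nu)\}. \label{eq:pinsker}
\end{gather}
Also, the mixture $p'=(1-\epsilon)p+\epsilon\nu$ satisfies
\begin{equation}\label{eq:mix}
\KL(p'\|\nu)\le\KL(p\|\nu),\qquad \KL(\nu\|p')\le\log(1/\epsilon).
\end{equation}

\subsection{Mean-field approximation and the three updating schemes}
Let $\pi$ be a positive density with respect to a product measure on $\X_1\times\dots\times\X_d$. We say that $\pi$ has \emph{order $r$} if $\log\pi$ is a sum of terms that each involve at most $r$ blocks. Pairwise models have order $2$, and every target has order $d$. Let $q^\star$ minimize $F(q)=\KL(q\|\pi)$ over product distributions $q=q_1\otimes\dots\otimes q_d$. Following \cite{BPY}, we measure the error by
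\[
D(q)=\sum_{j=1}^dD_j(q_j),\qquad D_j(q_j)=\tfrac12\KL(q_j\|q_j^\star)+\tfrac12\KL(q_j^\star\|q_j).
\]
The update of block $j$ replaces $q_j$ by $T_jq\propto\exp(\int q_{-j}\log\pi)$, and $T_jq^\star=q_j^\star$. Parallel CAVI iterates $Tq=\otimes_jT_jq$. Randomized CAVI updates one uniformly chosen block at each step. Sequential CAVI iterates the \emph{sweep} $S$, which updates blocks $1,\dots,d$ in turn. Along a sequential run we number the initial factors $1,\dots,d$ and the subsequent updates $d+1,d+2,\dots$. Factor $s$ thus belongs to block $s \bmod d$, and $S^tq$ consists of factors $dt+1,\dots,dt+d$.

Suprema over $q$ range over a class $\Q=\otimes_j\Q_j$ that contains $q^\star$ and is closed under the updates. We require that $D$ be finite on $\Q$ and that the terms of $\log\pi$ be integrable under its members. The upper bounds in Theorems~\ref{thm:rate} and~\ref{thm:pos} hold for any such class, for instance a conjugate family. In all our constructions, $\Q$ consists of \emph{all} product distributions with $D(q)<\infty$.

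\section{Convergence analysis: more than two blocks}\label{sec:main}

\subsection{Preliminaries}
The interaction term of \cite{BPY} is
\[
\Delta_j(p_j,q_{-j})=\int(p_j-q_j^\star)\otimes(q_{-j}-q_{-j}^\star)\log\pi .
\]
Since $T_jq\propto q_j^\star e^{v_j}$ with $v_j=\int(q_{-j}-q^\star_{-j})\log\pi$, the basic inequality of that paper holds with equality:
\begin{equation}\label{eq:id}
2D_j(T_jq)=\int(T_jq-q_j^\star)\,v_j=\Delta_j(T_jq,q_{-j}).
\end{equation}
We consider two ways of saying that the blocks interact weakly:
\[
\kappa(\pi)=\sup_{q\ne q^\star}\frac{D(Tq)}{D(q)},\qquad
\JC(\pi)=\sup_{p,q\ne q^\star}\frac{\big|\sum_j\Delta_j(p_j,q_{-j})\big|}{\sqrt{D(p)D(q)}} .
\]
The first is the best constant in the parallel contraction inequality of \cite{BPY}. The second, a \emph{joint} generalized correlation, sums the interaction terms before normalizing them. Summing \eqref{eq:id} over $j$ gives
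\begin{equation}\label{eq:kJ}
\kappa(\pi)\le\JC^2(\pi)/4 .
\end{equation}
A randomized update $q'$ of $q$ satisfies $\E D(q')=(1-1/d)D(q)+D(Tq)/d$, so its best contraction constant is $1-\{1-\kappa(\pi)\}/d$. Thus $\JC(\pi)<2$ suffices for both parallel and randomized CAVI, whatever $d$ is.

\begin{remark}
The $d$-block correlation of \cite[Section 5]{BPY} equals
\[
\GC_d(\pi)=\max_j\sup_{p,q}\frac{|\Delta_j(p_j,q_{-j})|}{\{D_j(p_j)\sum_{k\ne j}D_k(q_k)\}^{1/2}} .
\]
(The definition there also optimizes a weight $\alpha$ on the two KL divergences. Multiplying the bounds for $\alpha$ and $1-\alpha$ and using the AM--GM inequality shows that $\alpha=1/2$ is optimal.) By Cauchy--Schwarz, $\GC_d\le\JC\le\sqrt{d-1}\,\GC_d$. So the two notions agree for $d=2$, and the hypothesis $\GC_d<2/\sqrt{d-1}$ of \cite{BPY} implies $\JC<2$.
\end{remark}

\subsection{From parallel to sequential contraction}
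The function
\[
f_d(\lambda)=\frac{1+\lambda}{1+\lambda^{-1}+\dots+\lambda^{-(d-1)}}
\]
is an increasing bijection from $(0,1]$ onto $(0,2/d]$.

\begin{theorem}[Sequential CAVI: exact worst-case rate]\label{thm:rate}
Let $d\ge3$ and $0<\kappa\le2/d$, and let $f_d(\lambda)=\kappa$. For every $t\ge1$,
\[
\lambda^{dt}\ \le\ \sup_{\pi:\,\kappa(\pi)\le\kappa}\ \sup_{q\ne q^\star}\frac{D(S^tq)}{D(q)}\ \le\ \frac2\kappa\,\lambda^{dt},
\]
where $\pi$ ranges over targets with $d$ blocks. The lower bound already holds for targets on finite spaces.
\end{theorem}

For $d=2$ the formula gives $\lambda=\kappa$, which is the rate $\kappa^2$ per sweep of \cite{BPY}, and $\kappa<2/d$ is no restriction. For $d\ge3$ the rate $\lambda^d$ is asymptotic to $\kappa^{d/(d-1)}$ as $\kappa\to0$, and it reaches $1$ at $\kappa=2/d$. The next result shows that log-concavity does not move this threshold.

\begin{theorem}[Sequential CAVI: failure for log-concave targets]\label{thm:lc}
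Let $d\ge3$ and $\kappa\in(2/d,1)$. There are $a_0,c>0$ and, for all large $n$, a log-concave density $\pi_n$ on $[-1,1]^d$ with $\kappa(\pi_n)\le\kappa$ and the following property. If $q_j([1-a_0,1])\ge1-1/n$ for every $j$, then
\[
D(S^tq)\ge dn/3\quad\text{and}\quad\|S^tq-q^\star\|_{\rm TV}\ge1-2/n\qquad\text{for all } t\le c\sqrt{n/\log n}.
\]
Such initializations exist with $D(q)\le(1+o(1))\,dn/2$.
\end{theorem}

From the same initialization, parallel CAVI reaches $D\le1/n$ in $O(\log n)$ iterations, and so does randomized CAVI in expectation. For large $d$, each parallel step divides the error by almost $d/2$, while the sequential iterates remain nearly singular with respect to the optimum.

\subsection{Correlation thresholds}
A bound on $\JC$ is stronger than the bound \eqref{eq:kJ} on $\kappa$ that it implies, so one may hope that it protects the sequential scheme as well. It does help when the interactions have low order.

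\begin{theorem}[Interactions of order $r$: contraction]\label{thm:pos}
Let $\pi$ have order $r\ge2$, and put $\Lambda=(8\lceil\log_2d\rceil)^{r-1}$. If $\Lambda\,\JC(\pi)\le1$, then $D(Sq)\le\Lambda^2\,\JC^2(\pi)\,D(q)$ for all $q\in\Q$.
\end{theorem}

\begin{theorem}[Interactions of order $r$: matching examples]\label{thm:neg}
Suppose that $\gamma\le1$, where either
\[
\text{\rm(a)}\ \ r\ge2,\ \ \gamma=\Big\{\frac{640(r-1)}{\log d}\Big\}^{r-1},\qquad\text{or}\qquad
\text{\rm(b)}\ \ r=d,\ \ \gamma=\frac{640}{\sqrt d}.
\]
For all large $n$ there are a $d$-block target $\pi_n$ of order $r$ on a finite space, with $\JC(\pi_n)\le\gamma$, and an initialization $q$ such that
\[
D(q)\le(1+o(1))\,dn/2,\qquad D(S^tq)\ge dn/3\quad\text{for all }t\le cn/\log n .
\]
\end{theorem}

Call $\gamma$ \emph{sufficient} for $(d,r)$ if there is a $t$ such that $D(S^tq)\le D(q)/2$ for every $d$-block target of order $r$ with $\JC(\pi)\le\gamma$ and every $q\in\Q$. The number $t$ may depend on $d$, $r$ and $\gamma$ in any way. Let $\gamma_{\rm seq}(d,r)$ be the supremum of the sufficient values. Theorems~\ref{thm:rate}, \ref{thm:pos} and~\ref{thm:neg}, together with \eqref{eq:kJ}, give the following.

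\begin{corollary}\label{cor}
For each fixed $r\ge2$, $\gamma_{\rm seq}(d,r)\asymp(\log d)^{-(r-1)}$ as $d\to\infty$. With no restriction on the order, $\sqrt{8/d}\le\gamma_{\rm seq}(d,d)\le640/\sqrt d$ for all large $d$.
\end{corollary}

Once correlation is measured jointly, it is therefore the sequential scheme, and not the parallel one, that requires the scale $d^{-1/2}$. Gaussian targets give no warning of this. For a precision matrix $Q$ with unit diagonal, and with $\Q$ the Gaussian location family, one has $\JC=2\|Q-I\|_2$. If this is at most $1$, then $O(\log^2d)$ sweeps halve the error \cite{Oswald}. For general pairwise models, the logarithm instead decides whether there is a uniform rate at all.

Finally, the slowdown in Theorem~\ref{thm:neg} is the largest possible, up to the factor $\log n$.

\begin{proposition}\label{prop:linear}
Let $\pi\propto e^H\mu$, with $H$ bounded and $\mu$ a product distribution, and let $\Q$ be unrestricted. If $\JC(\pi)\le1$, then sequential CAVI started at $q$ reaches $D<1$ within $C_d\{1+D(q)\}$ sweeps, where $C_d$ depends only on $d$.
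\end{proposition}

\section{Examples}\label{sec:ex}

All the examples have a long, almost level path far from the optimum. At each point of the path, the block that was just updated would stay where it is, and the next block in the cyclic order would move one step along the path. Most other blocks would return to the optimum if they were updated. The sequential scheme never updates a block at such a moment.

\subsection{Perturbations of a product distribution}
Our targets have the form $\pi_n\propto e^H\mu$, where $H$ and the product distribution $\mu$ depend on $n$. A minimizer $q^\star$ exists by compactness and lower semicontinuity. Given sets $R_j\subset\X_j$, let $m(x)=\#\{j:x_j\in R_j\}$. We assume that, for constants $0\le\alpha<\beta$,
\begin{equation}\label{eq:rare}
|H|\le Cn,\qquad H=0\text{ on }\{m\le1\},\qquad H\le\alpha nm,\qquad\mu_j(R_j)\le e^{-\beta n}.
\end{equation}

\begin{lemma}[Location of the optimum]\label{lem:opt}
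Under \eqref{eq:rare}, every minimizer satisfies $\|\log(q_j^\star/\mu_j)\|_\infty\le e^{-cn}$ for all $j$.
\end{lemma}

\begin{lemma}[A criterion for parallel contraction]\label{lem:par}
Assume \eqref{eq:rare}, with $H=-nP$ and $P\ge0$. Let $W(x)=\sum_j\sup_{u\notin R_j}P(u,x_{-j})$. If $\E_\mu e^{nW/\kappa'}\le1+e^{-cn}$ for a constant $\kappa'>0$, then $\kappa(\pi_n)\le\kappa'+o(1)$.
\end{lemma}

\subsection{A log-concave target}
Fix $\eta\in(0,1/4)$, and let $K=2/\eta$ and $\delta=\sqrt{(\log n)/n}$. Extend $x\in[-1,1]^d$ to a sequence $(x_s)_{s\in\Z}$ by $x_{s+d}=-x_s$. Define
\begin{equation}\label{eq:lc}
\begin{gathered}
\rho_s(x)=\sum_{i=1}^{d-1}(1-x_{s-i}),\qquad
\psi_s(x)=1+\eta-|x_s|+\delta(1-x_s)-K\rho_s(x),\\
P=\max\{0,\psi_1,\dots,\psi_{2d}\},\qquad U(x)=\|x\|_1+P(x),\qquad\pi_n\propto e^{-nU}.
\end{gathered}
\end{equation}
Both $\rho_s$ and $\psi_s$ have period $2d$ in $s$. The term $|x_s|$ cancels in $\|x\|_1+\psi_s(x)$, so $U$ is a maximum of convex functions and $\pi_n$ is log-concave. The sets $\{\rho_s=0\}$ form a closed path of $2d$ edges of the cube.

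\subsection{Discrete targets}
A \emph{configuration} is a set $x\subset\Z$ with at most one element in each residue class modulo $d$. We write $x_j$ for its element of class $j$, with $x_j=\varnothing$ if there is none, and $x_{-j}$ for the set of its other elements. Configurations contained in $[N]=\{1,\dots,N\}$ form a product space with blocks
\[
\X_j=\{\varnothing\}\cup\{s\in[N]:s\equiv j \bmod d\}.
\]
We take $R_j=\X_j\setminus\{\varnothing\}$, so that $m(x)=|x|$, and we write $I_s=\{s-d+1,\dots,s-1\}$.

For a function $\Phi$ on configurations and $s\equiv j$, define the \emph{gain} $g(s;x)=\Phi(x_{-j}\cup\{s\})-\Phi(x_{-j})$. The next lemma reduces Theorem~\ref{thm:neg} to two deterministic properties of the gains.

\begin{lemma}[From gains to targets]\label{lem:ladder}
Let $\Phi$ be invariant under translations of $\Z$ and vanish when $|x|\le1$. Suppose that, for some $B\le1/4$,
\begin{itemize}
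\item[\rm(i)] $\sum_{j=1}^dg(y_j;x)^2\le B^2|x|$ for every configuration $x$ and all integers $y_j\equiv j$;
\item[\rm(ii)] $g(d;I_d)>\max\{1,\ \sup_{i\ne0,1}g(id;I_d)\}$.
\end{itemize}
Then there are $N$ and $\mu$ such that $\pi_n\propto e^{n\Phi}\mu$ has $\JC(\pi_n)\le32B$ and admits an initialization as in Theorem~\ref{thm:neg}.
\end{lemma}

\noindent{\bf Powers of the Hilbert transform.} Let $k=r-1$. Put $a(i)=1/(i+d)$ for $i\notin\{0,-d\}$, and $a(0)=a(-d)=0$. Define
\begin{equation}\label{eq:hilbert}
\Phi(x)=L^{-k}\sum_{t\in x}\Big\{\sum_{u\in x}a(u-t)\Big\}^k,\qquad L=\sum_{t=1}^{d-1}\frac1t\ge\log d .
\end{equation}
Expanding the power shows that $\Phi$ has order $k+1=r$. The inner sum is essentially a shifted discrete Hilbert transform. It is bounded on average, but it equals $L$ at the leading end of $d$ consecutive integers.

\medskip
\noindent{\bf Harmonic penalties.} Let $w_i=\min\{1,6/\min(i,d-i)\}$ for $1\le i\le d-1$, and define
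\begin{equation}\label{eq:harmonic}
\sigma_s(x)=\sum_{i=1}^{d-1}w_i\ind\{s-i\notin x\},\qquad
\Phi(x)=-\max_{s\in\Z}\Big(2\cdot\ind\{s\notin x,\ s-d\notin x\}-\sigma_s(x)\Big)_+ .
\end{equation}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:rate}}
{\bf Upper bound.} Let $a_s$ be the divergence $D_j$ of factor $s$. For $s\ge d+1$, apply $T$ to the product of factors $s-d+1,\dots,s$. In block $s \bmod d$ it returns factor $s$, because the other factors have not changed since that update. In the next block it returns factor $s+1$. Hence
\begin{equation}\label{eq:rec}
a_s+a_{s+1}\le\kappa\sum_{i=0}^{d-1}a_{s-i}\quad(s\ge d+1),\qquad\text{and likewise}\quad a_{d+1}\le\kappa D(q).
\end{equation}
Put $b_0=1$ and $b_i=\kappa\sum_{l=1}^{d-i}\lambda^{-l}$ for $1\le i\le d$. Then $b_d=0$ and $\kappa+b_{i+1}=\lambda b_i$ for $1\le i\le d-1$, while $f_d(\lambda)=\kappa$ says that $b_1=1+\lambda-\kappa$. By \eqref{eq:rec}, the sum $V_s=\sum_{i=0}^{d-1}b_ia_{s-i}$ satisfies
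\[
V_{s+1}\le(\kappa-1+b_1)a_s+\sum_{i=1}^{d-1}(\kappa+b_{i+1})a_{s-i}=\lambda V_s\qquad(s\ge d+1).
\]
Also $V_{d+1}\le(\kappa+b_1)D(q)\le2D(q)$. Since $\kappa=f_d(\lambda)\le\lambda$, each of $b_0,\dots,b_{d-1}$ is at least $\kappa/\lambda$. Therefore $D(S^tq)\le(\lambda/\kappa)V_{dt+d}\le(2/\kappa)\lambda^{dt}D(q)$.

\medskip\noindent
{\bf Lower bound.} Fix $\theta\in(0,\lambda)$, and choose $\eta>0$ and $\kappa'$ with $(1+\eta)f_d(\theta)<\kappa'<\kappa$. On configurations in $[N]$ with $N=dt+d$, let $\pi_n\propto e^{-nP}\mu$, where
\[
\mu(x)\propto\exp\Big(-n\sum_{u\in x}\theta^u\Big),\qquad
P(x)=(1+\eta)\sum_{s\in\Z}\theta^s\,\ind\{I_s\subseteq x,\ s\notin x,\ s-d\notin x\}.
\]
Condition \eqref{eq:rare} holds with $\alpha=0$, since $|I_s|=d-1\ge2$. The function in Lemma~\ref{lem:par} is $W(x)=(1+\eta)\sum_s\theta^s\ind\{I_s\subseteq x\}$. If $x$ contains more than one of the sets $I_s$, then $|x|\le d$ forces $x=I_s\cup I_{s+1}$ for some $s$. These are then the only two, and $\theta^s+\theta^{s+1}=f_d(\theta)\sum_{u\in x}\theta^u$. If $x$ contains just one, we use $\theta^s\le f_d(\theta)\sum_{u\in I_s}\theta^u$, which is equivalent to $\theta\sum_{l=1}^{d-1}\theta^{-l}\ge1$. In all cases $W(x)\le(1+\eta)f_d(\theta)\sum_{u\in x}\theta^u$. Hence $\E_\mu e^{nW/\kappa'}\le1+e^{-cn}$, and Lemma~\ref{lem:par} gives $\kappa(\pi_n)\le\kappa$.

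Let $q_j$ be the mixture of the point mass at $j$ and $q_j^\star$, with weights $1-1/n$ and $1/n$. We claim that for each $s\le N$, factor $s$ tends to the point mass at $s$ as $n\to\infty$. If this holds for the preceding $d-1$ factors, then factor $s$ gives each state a weight $\exp\{-n(\text{cost}+o(1))\}$. The cost of $s$ is $\theta^s$, because $P(I_s\cup\{s\})=0$. The cost of $s-d$ is at least $\theta^{s-d}$, and that of any other state, including $\varnothing$, is at least $(1+\eta)\theta^s$. The claim follows by induction. Lemma~\ref{lem:opt}, \eqref{eq:event} and \eqref{eq:mix} now give
\[
D(q)\le(1+o(1))\frac n2\sum_{j=1}^d\theta^j,\qquad D(S^tq)\ge(1-o(1))\frac n2\sum_{j=1}^d\theta^{dt+j}.
\]
Let $n\to\infty$ and then $\theta\uparrow\lambda$. \qed

\subsection{Proof of Theorem \ref{thm:lc}}
Use the target \eqref{eq:lc}, with $\eta$ and $\kappa'$ chosen so that
\[
\kappa_0:=\frac{1+2\eta}{1-\eta}\cdot\frac2d<\kappa'<\kappa .
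\]
We have $\pi_n\propto e^{-nP}\mu$, where $\mu_j$ has density $c_ne^{-n|x_j|}$ on $[-1,1]$ and $n/2\le c_n\le n$.

\medskip\noindent
{\bf Parallel contraction.} Let $A_s=\{\rho_s<\eta\}$, a set that does not depend on the coordinate $x_s$. Since $2\delta\le\eta$, we have $\psi_s\le1+2\eta-K\rho_s$. So $P\le1+2\eta$, and $\psi_s>0$ only on $A_s$. On $A_s$, each of $x_{s-d+1},\dots,x_{s-1}$ exceeds $1-\eta$. Thus \eqref{eq:rare} holds with $R_j=\{|x_j|>1/2\}$, $\alpha=0$ and $\beta=1/2$. A point with $x_j\notin R_j$ can lie in $A_s$ only if $s\equiv j \bmod d$, and so
\[
W\le(1+2\eta)\sum_{s=1}^{2d}\ind_{A_s}.
\]
For $2\le i\le d$ we have $A_s\cap A_{s+i}=\emptyset$, since $x_{s+1}=-x_{s-d+1}$ is negative on $A_s$ and positive on $A_{s+i}$. A point therefore lies in at most two of the $2d$ sets. If it lies in two, they are consecutive and $\|x\|_1\ge(1-\eta)d$. If it lies in one, then $\|x\|_1\ge(1-\eta)(d-1)\ge(1-\eta)d/2$. It follows that $W(x)\le\kappa_0\|x\|_1$, and that $W(x)=0$ when $\|x\|_1<1$. Hence
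\[
\E_\mu e^{nW/\kappa'}\le1+(2n)^de^{-n(1-\kappa_0/\kappa')},
\]
and Lemma~\ref{lem:par} gives $\kappa(\pi_n)\le\kappa$.

\medskip\noindent
{\bf The sequential trajectory.} Put $a_0=\eta/(2Kd)$ and $y_s=1-x_s\in[0,2]$. We claim that
\begin{equation}\label{eq:claim}
\text{under factor $s$,}\qquad \Pr(y_s>a_0+3\delta s)\le1/n,\qquad\text{as long as }3\delta s\le a_0 .
\end{equation}
This holds for $s\le d$ by assumption. Let $s>d$, assume it for the earlier factors, and put $a=a_0+3\delta(s-1)\le2a_0$. Under the preceding $d-1$ factors, the event $\mathcal E=\{y_{s-i}\le a\text{ for }1\le i\le d-1\}$ has probability at least $1-d/n$.

On $\mathcal E$ we have $\rho_s<\eta/K$. So, whatever the value of $y_s$, we have $x\in A_s$ and $\psi_s>0$, and hence $P=\max\{\psi_{s-1},\psi_s,\psi_{s+1}\}$. If moreover $y_s\ge a+\delta$, then
\begin{align*}
\psi_{s+1}-\psi_s&=|x_s|-|x_{s-d+1}|+\delta(x_s-x_{s+1})-K(y_s-y_{s-d+1})\\
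&\le2\delta-(K-1)(y_s-y_{s-d+1})<0 .
\end{align*}
As functions of $y_s$, the sum $\|x\|_1+\psi_s$ has slope $\delta$, and $\|x\|_1+\psi_{s-1}$ has slope at least $K-1$. Thus on $\mathcal E$ the slope of $U$ is at least $\delta$ throughout $y_s\ge a+\delta$. Off $\mathcal E$ it is at least $-(K+1)$.

Under factor $s$, the variable $y_s$ has density proportional to $e^{-n\bar U}$, where $\bar U$ is the average of $U$ over the other factors. On $[a+\delta,2]$ the slope of $\bar U$ is at least $\delta-(K+2)d/n\ge\delta/2$. A shift by $2\delta$ in this range therefore multiplies the density by at most $e^{-n\delta^2}=1/n$, and
\[
\Pr(y_s>a+3\delta)\le n^{-1}\Pr(y_s>a+\delta)\le1/n .
\]
This proves \eqref{eq:claim}.

For $t+1\le a_0/(3d\delta)$, every factor of $S^tq$ thus gives mass at least $1-1/n$ to $\{|x_j|\ge3/4\}$. By Lemma~\ref{lem:opt}, this set has $q_j^\star$-mass at most $2e^{-3n/4}$. The total variation bound follows, and \eqref{eq:event} gives $D(S^tq)\ge(3/8-o(1))dn$. Finally, take $q_j=(1-1/n)\,\mathrm{Unif}[1-a_0,1]+q_j^\star/n$. Then $D(q)\le(1+o(1))dn/2$ by \eqref{eq:mix} and Lemma~\ref{lem:opt}. \qed

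\subsection{Proof of Theorem \ref{thm:pos}}
Let $\ell=\lceil\log_2d\rceil$, and define $z^{(j)}\in[-1,1]^d$ by $z^{(j)}_i=\mathrm{sign}(j-i)$.

\begin{lemma}[Polynomial triangular truncation]\label{lem:tri}
Let $f:\mathbb R^d\to\mathbb R^d$ be a polynomial map of degree at most $k$ with $\|f(z)\|_1\le M$ on $[-1,1]^d$. Then $\sum_j|f_j(z^{(j)})|\le(e^2\ell)^kM$.
\end{lemma}

\begin{proof}
By V.~A.~Markov's coefficient inequality \cite{Rivlin}, a real polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ has $p$th coefficient at most $k^p/p!$ in absolute value. Apply this to $t\mapsto\sum_j\pm f_j(tz)$. It shows that the $p$-homogeneous part of $f$ has $\ell^1$ norm at most $Mk^p/p!$ on the cube. Write that part as $\mathcal L_p(z,\dots,z)$, with $\mathcal L_p$ symmetric and $p$-linear. The polarization formula costs a factor $p^p/p!\le e^p$, so
\[
\|\mathcal L_p(\beta^1,\dots,\beta^p)\|_1\le M(ek)^p/p!\qquad\text{for }\beta^1,\dots,\beta^p\in[-1,1]^d .
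\]
Label the blocks, in lexicographic order, by distinct binary strings of length $\ell$. Choose $l\in[\ell]$ uniformly, and attach independent uniform signs to the strings of length $l$. Let $\beta_i$ be the sign attached to the first $l$ bits of $i$. Let $\alpha_j$ be the sign attached to the first $l$ bits of $j$ with the last of them flipped, multiplied by $+1$ if the $l$th bit of $j$ is $1$ and by $-1$ otherwise. Then $\E[\alpha_j\beta_i\mid l]$ equals $\mathrm{sign}(j-i)$ if $i$ and $j$ first differ at position $l$, and equals $0$ otherwise. Hence $z^{(j)}=\ell\,\E[\alpha_j\beta]$. Taking $p$ independent copies of $(\alpha,\beta)$,
\[
\sum_j\big|\mathcal L_{p,j}(z^{(j)},\dots,z^{(j)})\big|
=\ell^p\sum_j\big|\E[\alpha_j^1\cdots\alpha_j^p\,\mathcal L_{p,j}(\beta^1,\dots,\beta^p)]\big|\le M\frac{(ek\ell)^p}{p!}.
\]
The sum of these bounds over $0\le p\le k$ is at most $M(e\ell)^ke^k$.
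\end{proof}

Write $q^+=Sq$ and $J=\JC(\pi)$. For $z\in[-1,1]^d$ put
\[
q^z_i=\frac{1+z_i}2\,q_i^++\frac{1-z_i}2\,q_i,\qquad f_j(z)=\Delta_j(q_j^+,q^z_{-j}).
\]
Terms of $\log\pi$ that do not involve block $j$ contribute nothing to $\Delta_j$. So $f_j$ is affine in each variable and has degree at most $r-1$. By \eqref{eq:id}, $f_j(z^{(j)})=2D_j(q_j^+)$.

At a vertex $z$ of the cube, $q^z\in\Q$ and $D(q^z)\le D(q)+D(q^+)$. Split the blocks into two groups according to the sign of $f_j(z)$. Apply the definition of $J$ with $p$ equal to $q^+$ on one group and to $q^\star$ on the other, and then with the roles exchanged. This gives
\[
\|f(z)\|_1\le J\sqrt{2D(q^+)\{D(q)+D(q^+)\}} .
\]
The bound extends to the whole cube, because $f$ is affine in each variable. By Lemma~\ref{lem:tri} and $e^2\le8$, $2D(q^+)$ is at most $\Lambda$ times the right-hand side. Squaring yields $2D(q^+)\le\Lambda^2J^2\{D(q)+D(q^+)\}$, and the claim follows since $\Lambda J\le1$. \qed

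\subsection{Proof of Theorem \ref{thm:neg}}
In each case we verify the hypotheses of Lemma~\ref{lem:ladder} with $32B\le\gamma$. Both choices of $\Phi$ are clearly translation invariant.

\medskip\noindent
{\bf Case (a).} Take $\Phi$ from \eqref{eq:hilbert}. It vanishes when $|x|\le1$ because $a(0)=0$. Let $(A\xi)_t=\sum_ua(u-t)\xi_u$. For $p\ge2$, the discrete Hilbert transform $\xi\mapsto\big(\sum_{u\ne t}\xi_u/(u-t)\big)_t$ has norm $\pi\cot\{\pi/(2p)\}\le2p$ on $\ell^p(\Z)$; boundedness is due to M.~Riesz, and the exact norm to \cite{BK}. The operator $A$ differs from a shift of this transform by $1/d$ times the identity, so $\|A\|_{p\to p}\le2p+1$.

To check (i), fix $x$, and put $z=A\ind_x$ and $\omega_t=(|z_t|+2)^{k-1}\ind\{t\in x\}$. The norm bounds with $p=2k$ and $p=2k-2$ give
\[
\|z\|_{2k}\le(4k+1)|x|^{1/(2k)},\qquad\|\omega\|_2\le(4k)^{k-1}|x|^{1/2},
\]
the second being trivial for $k=1$. Put $\alpha_{jt}=a(y_j-t)$ and $\beta_{jt}=a(x_j-t)$, where terms containing $x_j$ are read as $0$ if $x_j=\varnothing$. Then
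\begin{equation}\label{eq:gain}
L^kg(y_j;x)=\{z_{y_j}-a(x_j-y_j)\}^k+\sum_{t\in x_{-j}}\big\{(z_t-\beta_{jt}+\alpha_{jt})^k-(z_t-\beta_{jt})^k\big\}.
\end{equation}
We bound the $\ell^2$ norm in $j$ of each part. We use that $|a|\le1$, that the $y_j$ are distinct, and that the nonempty $x_j$ are distinct. The first term has norm at most $(4k+2)^k|x|^{1/2}$. By the mean value theorem, the summand in the second term equals $kz_t^{k-1}\alpha_{jt}$ plus an error that vanishes for $k=1$ and is in general at most
\[
k(k-1)(|z_t|+2)^{k-2}|\alpha_{jt}|(|\alpha_{jt}|+|\beta_{jt}|)\le k^2\omega_t(\alpha_{jt}^2+\beta_{jt}^2).
\]
Summed over all $t\in x$, the main terms give the value of $kA^*(z^{k-1}\ind_x)$ at $y_j$, which has norm at most $5k\|\omega\|_2$. Omitting $t=x_j$ changes this by at most $k\|\omega\|_2$. The errors are bounded by two convolutions of $\omega$ with $a^2$. Since $\sum_ia(i)^2<7/2$, they contribute at most $7k^2\|\omega\|_2$. Altogether, the norm of \eqref{eq:gain} is at most
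\[
\{(4k+2)^k+13k^2(4k)^{k-1}\}|x|^{1/2}\le\{(6k)^k+(13k)^k\}|x|^{1/2}\le(20k)^k|x|^{1/2}.
\]
So (i) holds with $B=(20k/\log d)^k\le\gamma/32$.

To check (ii), take $x=I_d=\{1,\dots,d-1\}$. Then $z_t\ge0$ for $t\in x$, and \eqref{eq:gain} reads
\[
L^kg(id;I_d)=\Big\{\sum_{t=1}^{d-1}\frac1{t-(i-1)d}\Big\}^k+\sum_{t=1}^{d-1}\Big\{\Big(z_t+\frac1{(i+1)d-t}\Big)^k-z_t^k\Big\}.
\]
The first term equals $L^k$ for $i=1$ and is at most $L^k$ for $i\ge2$. The second is positive and strictly decreasing in $i\ge1$. Hence $g(d;I_d)>\max\{1,\sup_{i\ge2}g(id;I_d)\}$. For $i\le-1$ the first term is at most $1$, and the increment to $z_t$ lies in $[-1/t,0)$. The $t$th summand is then negative for odd $k$ and at most $t^{-k}$ for even $k$. So $L^kg(id;I_d)\le3\le L^k$, since $\gamma\le1$ forces $\log d\ge640$. This proves (ii).

\medskip\noindent
{\bf Case (b).} Take $\Phi$ from \eqref{eq:harmonic}, and let $\mathcal A(x)=\{s:\sigma_s(x)<3\}$. All the weights are at least $12/d$. So if $s\in\mathcal A(x)$, then $x$ misses fewer than $d/4$ elements of $I_s$, and $|x\cap I_s|>d/2$. In particular, $\Phi(x)=0$ when $|x|\le1$.

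We claim that $\mathcal A(x)$ has diameter at most $6$. Suppose that $s,s+l\in\mathcal A(x)$ with $l\ge7$. If $l>d$, then $I_s$ and $I_{s+l}$ are disjoint, which gives the contradiction $|x|>d$. If $l\le d$, consider the $l-1$ integers $t$ with $s<t<s+l$. For each of them, $x$ misses $t\in I_{s+l}$ or $t-d\in I_s$, and both carry weight at least $6/(l-1)$. Hence $\sigma_s(x)+\sigma_{s+l}(x)\ge6$, again a contradiction.

Changing $x_j$ changes each $\sigma_s$ by at most $1$. So only $s\in\mathcal A(x)$ can give a positive term in \eqref{eq:harmonic} at $x_{-j}$ or at $x_{-j}\cup\{y_j\}$. Put $w_0=2$. The $s$th term differs between these two configurations by at most $w_{(s-j)\bmod d}$. Since $\sum_{i=0}^{d-1}w_i^2\le4+2(6+6)=28$,
\[
\sum_jg(y_j;x)^2\le28\,|\mathcal A(x)|\le196\cdot\ind\{|x|>d/2\}\le400\,|x|/d .
\]
So (i) holds with $B=20/\sqrt d=\gamma/32$.

For (ii), the term $s=d$ shows that $\Phi(I_d)=-2$, and that $\Phi(I_d\cup\{id\})=-2$ for $i\ne0,1$. For $x=\{1,\dots,d\}$ we have $d\in\mathcal A(x)$. Every $s\in\mathcal A(x)$ is then within $6$ of $d$, so $s\in x$ or $s-d\in x$, and $\Phi(x)=0$. Thus $g(d;I_d)=2$, while $g(id;I_d)=0$ for $i\ne0,1$. \qed

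\subsection{Proof of Proposition \ref{prop:linear}}
Here constants depend only on $d$. Consider a sweep from $q$ to $q^+$ with $D:=D(q)\ge1$. By \eqref{eq:kJ}, each update multiplies the total divergence by at most $5/4$, so $D(q^+)\le CD$. Let $\tau_k=\|q_k-q_k^+\|_{\rm TV}$ and $\tau=\max_k\tau_k$. If $\tau_k>0$, write $q_k-q_k^+=\tau_k(\nu-\nu')$ with distributions $\nu\le q_k/\tau_k$ and $\nu'\le q_k^+/\tau_k$. Then
\[
\KL(\nu\|q_k^\star)\le\log(1/\tau_k)+\tau_k^{-1}\int q_k\log_+(q_k/q_k^\star)\le CD/\tau_k,
\]
and likewise for $\nu'$. By \eqref{eq:mix}, the mixtures $(\nu+q_k^\star)/2$ and $(\nu'+q_k^\star)/2$ have $D_k\le CD/\tau_k$. Their difference is $(q_k-q_k^+)/(2\tau_k)$. Since $\Delta_j(q_j^+,\cdot)$ is affine in the $k$th factor, replacing $q_k$ by $q_k^+$ changes it by at most $C\tau_k\sqrt D\sqrt{D/\tau_k}$. Making all these replacements in \eqref{eq:id} gives
\[
2D(q^+)\le\sum_j\Delta_j(q_j^+,q_{-j}^+)+C\sqrt\tau\,D\le D(q^+)+C\sqrt\tau\,D .
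\]
Thus a sweep either halves $D$ or has $\tau\ge c$. In the second case it lowers $F$ by $\sum_k\KL(q_k\|q_k^+)\ge2c^2$, and it multiplies $D$ by at most $C$.

Next, $F(q_j\otimes q_{-j})-F(q_j^\star\otimes q_{-j})=\KL(q_j\|q_j^\star)-\Delta_j(q_j,q_{-j})$ by \cite[Lemma 2]{BPY}. Applying this to one block after another gives $F(q)-F(q^\star)\le3dD(q)$. So from an initialization $q$ there are at most $CD(q)$ sweeps of the second kind. Consequently there are at most $C\{1+D(q)\}$ of the first kind before $D$ falls below $1$. \qed

\section{Discussion}\label{sec:disc}
The agreement between the three updating schemes found in \cite{BPY} is special to two blocks. At any moment of a sequential run, the parallel map reproduces just two factors of the trajectory, the last one and the next one. For $d=2$ these are all the factors. In general they make up a fraction $2/d$, and Theorems~\ref{thm:rate} and~\ref{thm:lc} show that nothing more can be extracted from parallel contraction. Conditions that bound the absolute influence on each block separately, as in \cite{BPY,CCP}, do control the sequential scheme. Corollary~\ref{cor} gives the cost of replacing them by an aggregate condition that allows cancellation.

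Our examples are worst-case constructions. They concern the time needed to reach a neighborhood of the optimum, and not the local rate inside it. The constants in Theorem~\ref{thm:neg} have not been optimized and require very large $d$, whereas Theorems~\ref{thm:rate} and~\ref{thm:lc} hold for all $d\ge3$. We do not know whether $\sqrt{n/\log n}$ is the largest possible delay for log-concave targets with scalar blocks, or whether the pairwise example can be made log-concave. It would also be interesting to find the thresholds when the order is reshuffled before every sweep.

\appendix
\section{Proofs of auxiliary results}

\subsection*{Proof of Lemma \ref{lem:opt}}
Up to a constant, $F(q)=\KL(q\|\mu)-\E_qH$. So $F(q^\star)\le F(\mu)$ gives
\[
\KL(q^\star\|\mu)\le\E_{q^\star}H-\E_\mu H\le\alpha n\,\E_{q^\star}m+e^{-cn}.
\]
Fix $\alpha'\in(\alpha,\beta)$. Since $\E_\mu e^{\alpha'nm}\le(1+e^{-(\beta-\alpha')n})^d$, inequality \eqref{eq:DV} gives $\alpha'n\,\E_{q^\star}m\le\KL(q^\star\|\mu)+e^{-cn}$. Hence $\E_{q^\star}m\le e^{-cn}$. Now $H(x)\ne0$ requires $x_k\in R_k$ for some $k\ne j$, so $|\int q_{-j}^\star H|\le Cn\,\E_{q^\star}m$ uniformly in $x_j$. The claim follows from $q_j^\star\propto\mu_j\exp(\int q^\star_{-j}H)$. \qed

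\subsection*{Proof of Lemma \ref{lem:par}}
Let $R=\{m\ge1\}$, so that $q^\star(R)\le e^{-cn}$ by Lemma~\ref{lem:opt}. Expand \eqref{eq:id} and drop the two nonpositive terms:
\[
2D_j(T_jq)\le n\int(q_j^\star\otimes q_{-j})P+n\int(T_jq\otimes q_{-j}^\star)P\le n\,\E_q\sup_{u\notin R_j}P(u,x_{-j})+Cn\,q^\star(R).
\]
Sum over $j$, and apply \eqref{eq:DV} and Lemma~\ref{lem:opt}:
\[
2D(Tq)\le n\,\E_qW+e^{-cn}\le\kappa'\KL(q\|\mu)+e^{-cn}\le2\kappa'D(q)+e^{-cn}.
\]
Thus $D(Tq)\le(\kappa'+o(1))D(q)$, uniformly over $D(q)\ge n^{-3}$.

Now suppose that $D(q)<n^{-3}$. By \eqref{eq:id} and \eqref{eq:pinsker}, $2D_j(T_jq)\le\|v_j\|_\infty\sqrt{2D_j(T_jq)}$, where we may take $v_j=\int(q_{-j}-q^\star_{-j})H$. So $2D_j(T_jq)\le\|v_j\|_\infty^2$. Write $h=h(q,q^\star)\le\sqrt{D(q)}$. Since $|q-q^\star|\le(\sqrt q-\sqrt{q^\star})^2+2\sqrt{q^\star}\,|\sqrt q-\sqrt{q^\star}|$,
\[
\|v_j\|_\infty\le Cn\int_R|q-q^\star|\le Cn\,h\big\{h+2\sqrt{q^\star(R)}\big\}\le Cn^{-1/2}\sqrt{D(q)} .
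\]
Hence $D(Tq)\le(C/n)D(q)$ in this range. \qed

\subsection*{Proof of Lemma \ref{lem:ladder}}
Apply (i) with $y_j=x_j$ whenever $x_j\ne\varnothing$. It shows that a nonempty $x$ has an element whose removal changes $\Phi$ by at most $B$. By induction, $|\Phi(x)|\le B|x|$. Fix $\epsilon\in(0,1/4]$ smaller than the difference between the two sides of (ii), and set
\[
N=d\Big\lfloor\frac{\epsilon n}{3\log n}\Big\rfloor,\qquad\mu_j(s)=e^{-n}n^{3s/d}\mu_j(\varnothing)\quad(s\in R_j).
\]
Since $n^{3s/d}\le e^{\epsilon n}$, condition \eqref{eq:rare} holds for $H=n\Phi$, with $\alpha=1/4$ and $\beta=2/3$.

\medskip\noindent
{\bf The correlation.} Let $\Gamma(y,x)=n\sum_{s\in y}g(s;x)$ and $Z(x)=n|x|/2$. Since $p_j-q_j^\star$ has total mass zero,
\[
\sum_j\Delta_j(p_j,q_{-j})=\sum_{y,x}\Gamma(y,x)\,(p-q^\star)(y)\,(q-q^\star)(x).
\]
By (i) and Cauchy--Schwarz, $|\Gamma(y,x)|\le2B\sqrt{Z(y)Z(x)}$. It remains to prove a weighted Pinsker inequality, of the kind studied in \cite{BV}. Lemma~\ref{lem:opt} gives $\E_{q^\star}e^Z\le(1+2e^{-n/6})^d\le e$. So by Cauchy--Schwarz, \eqref{eq:DV} and \eqref{eq:pinsker},
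\begin{align*}
\Big(\sum_x\sqrt Z\,|q-q^\star|\Big)^2&\le h^2(q,q^\star)\,(2\E_qZ+2\E_{q^\star}Z)\\
&\le h^2(q,q^\star)\{2\KL(q\|q^\star)+4\}\le8\KL(q\|q^\star)\le16D(q).
\end{align*}
The same holds for $p$, and therefore $\JC(\pi_n)\le32B$.

\medskip\noindent
{\bf The sequential trajectory.} Let $q_j$ be the mixture of the point mass at $j$ and $q_j^\star$, with weights $1-n^{-2}$ and $n^{-2}$. By \eqref{eq:mix} and Lemma~\ref{lem:opt}, $D(q)\le(1+o(1))dn/2$. We claim that factor $s$ gives mass at least $1-n^{-2}$ to the state $s$, for every $s\le N$.

If this holds for the preceding $d-1$ factors, then they produce the configuration $I_s$ with probability at least $1-dn^{-2}$. The gains are bounded, so under factor $s$ the log-odds of a state $u$ against $\varnothing$ are
\[
n\{g(u;I_s)-1\}+\frac{3u}d\log n+O(1/n),
\]
uniformly in $u$ and $s$. The sets $I_s\cup\{s-d\}$ and $I_s\cup\{s\}$ are translates of each other, so $g(s-d;I_s)=g(s;I_s)$. The odds of $s-d$ against $s$ are therefore $(1+o(1))n^{-3}$. By (ii), translation invariance and the choice of $\epsilon$, the odds of each other state against $s$ are at most $e^{-cn}$. There are $O(n)$ states, so the claim follows by induction.

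Finally, $q_j^\star(s)\le2e^{-3n/4}$ for $s\in R_j$. So \eqref{eq:event} gives $D(S^tq)\ge(3/8-o(1))dn$ for all $t\le N/d-1$. \qed

\end{document}
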